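\documentclass{article}
\usepackage{amsmath,amssymb,a4}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{quest}[defi]{Question}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\sems}{ss}
\DeclareMathOperator{\ress}{rs}
\DeclareMathOperator{\trees}{ts}
\newcommand{\comp}{\mathrm{Comp}_{\mathrm R}}
\newcommand{\compt}{\mathrm{Comp}^*_{\mathrm R}}
\newcommand{\UC}{\mathcal{UC}}
\newcommand{\WC}{\mathcal{WC}}
\newcommand{\SLUR}{\mathcal{SLUR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}

\title{Hardness measures and the evolution of random clause-sets}
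\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hardness, width and space of a satisfiable clause-set are defined by its worst unsatisfiable instantiation. We ask at which density a random clause-set becomes hard in this sense, and how fast.

Fix $k \ge 3$, and choose $(1+\ve)\frac{2n}{k(k-1)}$ random clauses of length $k$ over $n$ variables, where $\ve = \ve(n)$ is bounded. If $\ve^3 n \to -\infty$, then with high probability unit-clause propagation refutes every unsatisfiable instantiation. If $\ve^3 n$ is bounded, then the hardness is bounded in probability. If $\ve^3 n \to +\infty$, then with high probability the hardness, the symmetric and asymmetric width, and the semantic, resolution and tree space are all $\Theta(\ve^3 n)$, and the worst instantiation has resolution complexity $2^{\Theta(\ve^3 n)}$, up to a factor $O(n)$.

As an application we locate the thresholds of the class $\SLUR$ and of the classes of hardness or asymmetric width at most $t$, for all $1 \le t = o(n)$.
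\end{abstract}

\tableofcontents

\section{Introduction}

Random clause-sets are a basic test case for every measure of resolution complexity. For clause-length $k \ge 3$ and constant density (clauses per variable), their refutations typically need exponential size \cite{CS}, linear width \cite{BW} and linear space \cite{BG}. These results have content only where refutations exist, that is, above the satisfiability threshold.

Beyersdorff and Kullmann \cite{BK}, building on \cite{Ku,ABLM,GK}, study the measures for \emph{all} clause-sets $F$, by taking the maximum over the unsatisfiable instantiations $\vp * F$. This describes the hardest dead end into which the decisions of a SAT solver can lead. We consider the following measures.
\begin{description}
\item[Shape:] the hardness $\hd(F)$.
\item[Width:] the symmetric width $\wid(F)$ and the asymmetric width $\whd(F)$.
\item[Space:] the semantic, resolution and tree space $\sems(F)$, $\ress(F)$, $\trees(F)$.
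\end{description}
They are defined at every density, so one can follow them while random clauses are added. \emph{When do they start to grow, how fast do they grow, and do they grow together?} In general they can be far apart \cite{BK}. They are also not monotone, since a new clause can create a hard instantiation as well as make one easy.

\subsection{The cubic law}

Fix $k \ge 3$, and let $F$ consist of $m$ random clauses of length $k$ over $n$ variables, where
\[
  m = (1+\ve)\, m_0, \qquad m_0 := \frac{2n}{k(k-1)},
\]
and $\ve = \ve(n)$ is bounded. We show that there are three regimes (``whp'' means with probability tending to $1$):
\[
\begin{array}{ll}
  \ve^3 n \to -\infty: & \hd(F) \le 1 \text{ whp};\\[2pt]
  \ve^3 n \text{ bounded}: & \hd(F) \text{ is bounded in probability};\\[2pt]
  \ve^3 n \to +\infty: & \text{all six measures are } \Theta(\ve^3 n) \text{ whp}.
\end{array}
\]
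For example, let $k=3$. At density $0.33$, whp every dead end is detected by unit-clause propagation. At density $0.34$, whp some dead end requires resolution refutations of size $2^{\Omega(n)}$.

\subsection{Relation to earlier work}

Franco \cite{Fr} and Franco and Van Gelder \cite{FV} showed that above density $4/(k(k-1))$ a random clause-set is whp not in the class $\SLUR$. By \cite{GK} this says $\hd(F) \ge 2$. We obtain linear hardness, and at every constant density above half of theirs.

The number $2/(k(k-1))$ itself is not new. It is the density at which the implication graph of the 2-CNF for Horn renaming \cite{Le} becomes critical, and sharp thresholds for the renamable Horn and q-Horn properties are due to Creignou, Daud\'e and Franco \cite{CDF}. Renamable Horn clause-sets have hardness at most $1$, so for constant $\ve < 0$ the first regime belongs to that line of work. Failure of these syntactic properties gives no lower bound on hardness.

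Achlioptas, Beame and Molloy \cite{ABM1,ABM2} proved that certain DPLL heuristics run into exponentially hard instantiations. They need densities of order $2^k/k$ (about $3.81$ for $k=3$). Their instantiations are found by a natural algorithm, while ours are constructed by an adversary. Thresholds for another notion of difficulty of satisfiable clause-sets, the OBDD-size of random 2-CNFs, are given in \cite{CLL}.

The parameter $\ve^3 n$ is familiar from random graphs, where it gives the excess \cite{JKLP} and the tree-width \cite{DEK} of the emerging giant component, and from the scaling window of 2-SAT \cite{BBCKW}. Our upper bound does not come from small components: the hypergraph of $F$ has a giant component from $m_0/2$ clauses on \cite{SS}.

\subsection{Methods}

Falsifying $k-2$ literals of a clause leaves an implication $a \to b$. A literal $a$ has about $1+\ve$ such potential consequences, and the relevant length of chains of implications is $L \approx 1/\ve$. For the upper bound we show that there are essentially only $O(n/L^3)$ places where three endless chains meet, and we split on these.

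For the lower bound we grow $\Theta(n/L^3)$ trees of implications, which act as variables and clauses, and connect them by a second round of random clauses. Growing trees and then connecting them is a classical method for random graphs \cite{AKS}. Here the result has to be unsatisfiable and expanding. Moreover, an instantiation cannot simply delete the remaining clauses of $F$, so we have to show that they do not help a refutation.

\subsection{Overview on results}

\begin{enumerate}
\item Theorem \ref{thm:upper}: the upper bound, via a set of variables to split on.
\item Theorem \ref{thm:lower}: the matching lower bound on width and size.
\item Theorem \ref{thm:main}: the three regimes.
\item Corollaries \ref{cor:hier}, \ref{cor:poly}: thresholds for the hierarchies $\UC_t$, $\WC_t$, and for polynomial-size refutations of all unsatisfiable instantiations.
\end{enumerate}

\section{Preliminaries}

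\subsection{Clause-sets and hardness measures}

We follow the notation of \cite{BK}. A clause is a finite set of literals without a complementary pair, and a clause-set is a finite set of clauses. For a partial assignment $\vp$, the instantiation $\vp * F$ arises by deleting satisfied clauses and false literals.

For unsatisfiable $F$, each of the following quantities is minimised over the resolution refutations of $F$:
\begin{itemize}
\item $\hd(F)$: the Horton--Strahler number of the refutation tree;
\item $\wid(F)$: the maximal length of a clause;
\item $\whd(F)$: the maximum, over all steps, of the length of the shorter parent;
\item $\comp(F)$: the number of different clauses;
\item $\compt(F)$: the number of leaves of the refutation tree.
\end{itemize}
The measures $\sems, \ress, \trees$ count the clauses held in memory by semantic, resolution and tree-like refutations. We use them only through Lemma \ref{lem:known}. For arbitrary non-empty $F$, every measure is defined as its maximum over the unsatisfiable $\vp * F$; the empty clause-set has hardness $0$. The classes $\UC_t$ and $\WC_t$ consist of the $F$ with $\hd(F) \le t$ and $\whd(F) \le t$, respectively. We have $F \in \UC_1$ iff unit-clause propagation refutes every unsatisfiable instantiation of $F$, and $\UC_1 = \SLUR$ \cite{GK}.

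\begin{lem}[\cite{BK}, partly from \cite{Ku}]\label{lem:known}
Let $F$ be a non-empty clause-set with at most $n$ variables and with clauses of length at most $k$.
\begin{enumerate}
\item $\whd(F) \le \sems(F) \le \ress(F) \le \trees(F) = \hd(F)+1$, and $\whd(F) \le \hd(F)$.
\item $\whd(F) \le \wid(F) \le \whd(F) + \max(k,\whd(F))$.
\item For $B \subseteq \var(F)$ we have $\hd(F) \le |B| + \max_\psi \hd(\psi * F)$, where $\psi$ runs through the assignments with domain $B$.
\item If $F$ is unsatisfiable, then $\compt(F) \le (n+1)^{\hd(F)}$ and $\comp(F) \ge \exp(\whd(F)^2/(8n))$.
\end{enumerate}
\end{lem}

\subsection{Expansion and substitution}\label{sec:subst}

A clause-set is an \textbf{$(r,\gamma)$-expander} if for any $t \le r$ of its clauses at least $\gamma t$ variables occur in exactly one of these clauses.

\begin{lem}[\cite{BW}]\label{lem:bw}
An unsatisfiable $(r,\gamma)$-expander with $r \ge 2$ and $\gamma > 0$ has symmetric width at least $\gamma r/2$.
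\end{lem}

We also use two standard facts.
\begin{enumerate}
\item Let $\sigma$ substitute literals for variables, such that for every $C \in F$ the set $\sigma(C)$ contains a complementary pair or a clause of $F'$. Then a refutation of $F$ yields a refutation of $F'$, without increasing the symmetric width or the number of different clauses (compare \cite[Lemma 4.5]{BK}).
\item A resolution tree refuting a variable-disjoint union takes all its axioms from one of the two parts.
\end{enumerate}

\subsection{Random clause-sets}

From now on $k \ge 3$ is fixed and $n$ is large. A $k$-clause is a clause of length exactly $k$ over the variables $1,\dots,n$. Every literal lies in
\[
  N := 2^{k-1}\binom{n-1}{k-1}
\]
$k$-clauses. Let $p(\mu) := \mu/((k-1)N)$.

Give the $k$-clauses independent uniform labels from $[0,1]$. Let $F_{n,m}$ be the set of the $m$ clauses with the smallest labels; this is the usual uniform model. Let $F(\mu)$ be the set of clauses with label at most $p(\mu)$. Its size is binomial with mean $\mu m_0$. So for $m = (1+\ve)m_0$ and bounded $\ve$, Chebyshev's inequality gives whp
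\begin{equation}\label{eq:sandwich}
  F(1+\ve-n^{-1/3}) \subseteq F_{n,m} \subseteq F(1+\ve+n^{-1/3}).
\end{equation}

The following sparsity property is standard (compare \cite{CS}).

\begin{lem}\label{lem:sparse}
For every $\Delta > 0$ there is $\beta > 0$ such that whp any $t \le \beta n$ clauses of $F(\Delta)$ contain at least $(k-1.1)t$ variables.
\end{lem}
\begin{prf}
With $v := \lfloor (k-1.1)t \rfloor$, the probability of failure for $t \ge 1$ is at most
\[
  \binom nv \binom{2^k \binom vk}{t} p(\Delta)^t \le \big(C\, (t/n)^{0.1}\big)^t
\]
for some $C = C(k,\Delta)$. For small $\beta$ the sum over $t \le \beta n$ tends to $0$.
\end{prf}

\section{Chains of implications}

\subsection{The branching process}

\begin{defi}
Consider an integer $M \ge 2$ and $p > 0$ with $\nu := (k-1)Mp \in [\frac12,2]$. In the \textbf{$(M,p)$-tree} every node independently has a $\mathrm{Bin}(M,p)$-distributed number of clauses, and every clause gives it $k-1$ children. The root is on level $0$. By $x_t$ we denote the probability that level $t$ is non-empty.
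\end{defi}

Mark the children of the root independently with probability $x$, and let $\Phi(x)$ be the probability that some child is marked. Then $\Phi$ is increasing, and $x_{t+1} = \Phi(x_t)$. There are $c_0, C_0 > 0$, depending only on $k$, with
\begin{equation}\label{eq:phi}
  \nu x - C_0 x^2 \le \Phi(x) \le \nu x - c_0 x^2 .
\end{equation}
Indeed, the number $Y$ of marked children fulfils
\[
  \textstyle \EE Y - \EE\binom Y2 \le \Phi(x) \le \EE Y - \Pr(Y \ge 2).
\]
The number of children has bounded second moment, and it is at least $2$ with probability bounded away from $0$.

\begin{lem}\label{lem:surv}
There is $C_1 = C_1(k)$ such that for all $L \in \NN$:
\begin{enumerate}
\item If $\nu \le 1 + 2/L$, then $x_L \le C_1/L$.
\item If $\nu \le 1$, then $x_L \le C_1 \nu^{\lfloor L/2 \rfloor}/L$.
\end{enumerate}
\end{lem}
\begin{prf}
For $\nu \ge 1$ let $y_t := x_t \nu^{-t}$. By \eqref{eq:phi} we have $y_{t+1} \le y_t - \frac{c_0}{2} y_t^2$. Thus $1/y_{t+1} \ge 1/y_t + c_0/2$, and $x_L \le 2\nu^L/(c_0 L)$. For $\nu \le 1$ the same argument, applied to $x_t$, gives $x_t \le 1/(c_0 t)$. Furthermore $x_L \le \nu^{\lfloor L/2 \rfloor} x_{\lceil L/2 \rceil}$. So $C_1 := 2e^2/c_0$ suffices.
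\end{prf}

\subsection{Trails}

\begin{defi}
A \textbf{trail} of length $t$ from the literal $a_0$ is a sequence $(C_1,a_1,\dots,C_t,a_t)$, where the $C_i$ are different $k$-clauses, and $\ol{a_{i-1}}, a_i$ are two different literals of $C_i$. We call them the \textbf{entry} and the \textbf{exit} of $C_i$, and we call $i$ its \textbf{position}.
\end{defi}

The next lemma is an instance of McDiarmid's comparison method \cite{McD}.

\begin{lem}\label{lem:trail}
For $\mu \in [\frac12,2]$, the probability that $F(\mu)$ contains a trail of length $t$ from a given literal is at most $x_t$, taken for the $(N,p(\mu))$-tree.
\end{lem}
\begin{prf}
For every trail $P$ from the given literal and every clause $C$ which can extend $P$, introduce a coin $(P,C)$ with success probability $p(\mu)$. A trail is present if all its coins succeed. In $F(\mu)$ all coins of the same clause are identical. Make them independent, one clause $C$ at a time.

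Fix the coins of all other clauses. Since a trail uses $C$ at most once, the existence of a present trail of length $t$ is either already decided, or is equivalent to the success of at least one coin from a certain non-empty set of coins of $C$. So its probability does not decrease. When all coins are independent, the present trails form a subtree of an $(N,p(\mu))$-tree.
\end{prf}

\subsection{Ports, fans and forks}\label{sec:ports}

In this subsection $L \ge 4$ and $T \ge 2$ are integers, and $1+1/L \le \nu \le 1+2/L$. Let
\[
  A := \nu^{TL} \in [2^T, e^{2T}], \qquad \kappa := \frac{1}{2e^2C_1}, \qquad K := \lceil \kappa A L^2 \rceil .
\]
The number of children of a node has variance at most $2k$. So the size $Z_t$ of level $t$ has mean $\nu^t$ and variance at most $2k\nu^{t-1}(\nu^t-1)/(\nu-1)$, whence $\EE Z_t^2 \le 3kL\nu^{2t}$. By Minkowski's inequality, the number $Y$ of nodes on any finite set of levels fulfils
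\begin{equation}\label{eq:second}
  \EE Y^2 \le 3kL\,(\EE Y)^2 .
\end{equation}

\begin{defi}
Consider a node $u$.
\begin{itemize}
\item A \textbf{port} of $u$ is a set of $K$ descendants, lying between $L$ and $TL$ levels below $u$.
\item A \textbf{$1$-fan} of $u$ is a port. For $d \ge 2$, a \textbf{$d$-fan} of $u$ is given by a node $w$ less than $L$ levels below $u$ (possibly $w = u$) and two children of $w$ from \emph{different} clauses, one with a $(d-1)$-fan and one with a port.
\item A \textbf{fork} of $u$ is given by such a node $w$ and two children of $w$ from the \emph{same} clause, each with a port. That clause is the \textbf{junction}.
\end{itemize}
\end{defi}
Remarks:
\begin{enumerate}
\item A $d$-fan has $d$ disjoint ports, at most $(T+d-1)L$ levels below $u$.
\item Choose one node from each port of a fan. Then the paths from $u$ to these nodes use altogether at most one child of any clause.
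\end{enumerate}

\begin{lem}\label{lem:fans}
For every $d \in \NN$ there is $\alpha > 0$, depending only on $k$ and $d$, such that each of the following events has probability at least $\alpha/L$:
\begin{enumerate}
\item the root has a port;
\item the root has a $d$-fan;
\item some node on level $L$ has a $d$-fan;
\item some node on level $L$ has a fork.
\end{enumerate}
\end{lem}
\begin{prf}
Let $Y$ count the nodes on levels $L,\dots,TL$. Then $\EE Y \ge L\nu^{(T-1)L} \ge AL/e^2$. By Lemma \ref{lem:surv}, the event $Y < K$ contributes at most $(K-1)C_1/L \le \EE Y/2$ to the expectation. By Cauchy--Schwarz and \eqref{eq:second} we get $\Pr(Y \ge K) \ge 1/(12kL)$.

The other events arise from the first by at most $d+1$ applications of the following two steps. Let $\mathcal P, \mathcal P'$ be properties of trees which hold with probability at least $\alpha/L$, where $0 < \alpha \le 1$.

\emph{Some node on level $L$ has $\mathcal P$.} Let $\alpha' := \min(\alpha, 1/(2C_0))$. By \eqref{eq:phi} and induction, for $t \le L$ some node on level $t$ has $\mathcal P$ with probability at least $\alpha'/L - tC_0\alpha'^2/L^2$. For $t = L$ this is at least $\alpha'/(2L)$.

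\emph{Some node on a level less than $L$ has two children, from different clauses, with $\mathcal P$ and $\mathcal P'$.} Let $\mathcal B_t$ be this property with $t$ in place of $L$, and let $f_t$ be its probability. So $0 = f_0 \le f_1 \le \cdots$. Each of the following two disjoint events implies $\mathcal B_{t+1}$:
\begin{itemize}
\item some child of the root has $\mathcal B_t$;
\item the root has exactly two clauses, no child has $\mathcal B_t$, and the first children of the two clauses have $\mathcal P$ and $\mathcal P'$.
\end{itemize}
Thus for some $c_1 = c_1(k) > 0$, as long as $f_t \le \alpha/L$,
\[
  f_{t+1} \ge f_t - C_0 f_t^2 + c_1 (\alpha/L - f_t)^2 (1-f_t)^{2k} .
\]
Choose $0 < \alpha'' \le \alpha/2$ with $c_1 4^{-k-1}\alpha^2 - C_0\alpha''^2 \ge \alpha''$. While $f_t \le \alpha''/L$ we have $f_{t+1} \ge f_t + \alpha''/L^2$. Hence $f_L \ge \alpha''/L$. For two children from the same clause the argument is identical, using a root with exactly one clause.
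\end{prf}

It will be essential that $\alpha$ does not depend on $T$.

\section{The upper bound}

\subsection{The core and its claws}

\begin{defi}
Let $F$ be a set of $k$-clauses. A set $V$ of variables is \textbf{closed} if every literal over $V$ occurs in a clause of $F$ with at least two variables in $V$. The \textbf{core} $V^*$ is the union of all closed sets, and a \textbf{core clause} is a clause of $F$ with at least two variables in $V^*$.

A \textbf{claw} consists of a \textbf{centre} $v \in V^*$ and three different core clauses containing $v$ or $\ol v$. By $b(F)$ we denote the maximal number of pairwise clause-disjoint claws.
\end{defi}
Remarks:
\begin{enumerate}
\item The core is closed.
\item Unlike hardness, $b(F)$ cannot decrease when clauses are added.
\end{enumerate}

\begin{lem}\label{lem:split}
$\hd(F) \le 1 + 3k\,b(F)$, and every unsatisfiable instantiation of $F$ has a refutation tree with at most $(n+1)\,2^{3k\,b(F)}$ leaves.
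\end{lem}
\begin{prf}
Take a maximum family of clause-disjoint claws, and let $B$ be the set of all variables in its clauses. So $|B| \le 3k\,b(F)$. By splitting on $B$ and Lemma \ref{lem:known}, it suffices to show $\hd(\psi * F) \le 1$ for every $\psi$ with domain $B$.

Otherwise, after unit-clause propagation, we obtain $\vp \supseteq \psi$ such that $\vp * F$ is unsatisfiable and has only clauses of length at least $2$. Let $G \subseteq \vp * F$ be minimally unsatisfiable. Since $G$ has no pure literals, $\var(G)$ is closed. So the clauses of $G$ come from different core clauses, and these do not belong to the family. By maximality, no variable occurs in three clauses of $G$. By Hall's theorem, as in \cite{To}, each clause of $G$ can then be given a variable of its own. Thus $G$ is satisfiable, a contradiction.
\end{prf}

\subsection{Counting claws}

\begin{thm}\label{thm:upper}
There is $C_2 = C_2(k)$ with the following property. Let $L = L(n) \in \NN$ with $\rho := n/L^3 \ge 1$, let $\frac12 \le \mu = \mu(n) \le 1+1/L$, and let $b := b(F(\mu))$.
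\begin{enumerate}
\item $\EE b = O(\rho)$.
\item If $\rho \to \infty$, then whp $b \le 3C_2\rho$.
\item If $\rho = O(1)$ and $(1-\mu)L \to \infty$, then whp $b = 0$.
\end{enumerate}
\end{thm}
\begin{prf}
Fix $r \in \NN$ and let $s := 3r$. Implicit constants may depend on $k$ and $r$. Let $X_r \ge b(b-1)\cdots(b-r+1)$ be the number of $r$-tuples of clause-disjoint claws. With $C_2 := 8e^3C_1^3$ we show
\begin{equation}\label{eq:moment}
  \EE X_r \le (C_2\rho)^r + O(\rho^{r-1}).
\end{equation}

\emph{Witnesses.} Consider such a tuple. Regard each of its $s$ clauses as a trail of length $1$, whose entry is the literal on the centre and whose exit is another literal over $V^*$. Extend these trails in rounds. In each round, each trail in turn, ending in $a$ say, takes a core clause containing $\ol a$ which no trail has used so far, together with an exit over $V^*$. If there is no such clause, then the trail stops for good. Since $V^*$ is closed, we have:
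\begin{quote}
$(*)$ If a trail stops with length $t$ and last exit $a$, then $\ol a$ lies in a clause of position at most $t+1$ on one of the trails.
\end{quote}

Let $j \in \{1,\dots,s+1\}$ be minimal such that no final length lies in $[jL,(j+1)L)$. A trail is \emph{short} if its final length is less than $jL$, and \emph{long} otherwise. The \emph{body} consists of the short trails and of the first $jL$ steps of the long trails. It determines the tuple of claws. For short trails, the clause in $(*)$ lies in the body.

Each long trail continues for $L$ further steps, and these continuations are clause-disjoint from each other and from the body. By the van den Berg--Kesten inequality \cite{vdBK}, the probability that increasing events occur on disjoint sets of clauses is at most the product of their probabilities. So by Lemma \ref{lem:trail}, a given body with $\ell$ clauses and $q$ short trails contributes at most $p(\mu)^\ell x_L^{s-q}$ to $\EE X_r$.

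\emph{Summing over bodies.} Fix $j$ and the lengths of the trails in the body, with sum $\ell$. Generate a candidate body at random. First choose the $r$ centres and the $s$ signs of the first entries. Then for each step choose one of the $N$ clauses containing the required entry, and an ordering of its other $k-1$ literals, the first of which is the exit. Call these $k-1$ places, and also the centres, \emph{slots}. Given the earlier slots, the variable in a slot is uniform over at least $n-k$ values.

Since $(k-1)Np(\mu) = \mu$, the bodies with the given lengths contribute at most
\begin{equation}\label{eq:body}
  n^r\, 2^s\, \mu^\ell\, x_L^{s-q} \cdot \Pr(\text{the candidate fulfils $(*)$ for all short trails}).
\end{equation}
If $q = 0$, then $j = 1$ and $\ell = sL$. By Lemma \ref{lem:surv}, \eqref{eq:body} is then at most $(C_2\rho)^r$.

Now let $q \ge 1$. There are $O(L)$ slots, and $\mu^\ell = O(1)$. By $(*)$, the last exit $a$ of a short trail of length $t$ has the same variable as some \emph{other} slot of position at most $t+1$ (centres have position $0$). Namely, either $\ol a$ fills a slot, or $\ol a$ is an entry, in which case we take the preceding exit or the centre. Draw an arrow from the last exit to that slot.

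Every slot has at most one outgoing arrow. If the $q$ arrows form $y$ cycles, then removing one arrow per cycle leaves a forest. So a given pattern of arrows is realised with probability at most $(n-k)^{-(q-y)}$. Summing over lengths and patterns, we obtain the following factors.
\begin{itemize}
\item A long trail gives $x_L = O(1/L)$.
\item A short trail whose last exit is not on a cycle has $O(L)$ possible lengths and $O(L)$ possible targets. It gives $O(L^2/n) = O(1/(L\rho))$.
\item A cycle consists of the last exits of $z \ge 2$ short trails. Along each of its arrows the length grows by at most $1$, so there are only $O(L)$ choices for all $z$ lengths together. The cycle gives $O(L/n^{z-1})$, which is $O(1/(L^z\rho))$ because $4-3z \le -z$.
\end{itemize}
Hence the terms with $q \ge 1$ sum to $O(n^r L^{-3r}/\rho) = O(\rho^{r-1})$. This proves \eqref{eq:moment}.

Part 1 is the case $r=1$. For Part 2, Markov's inequality gives $\Pr(b \ge 2C_2\rho + r) \le 2^{-r} + o(1)$ for every fixed $r$. For Part 3 take $r=1$. Now $x_L = o(1/L)$ by Lemma \ref{lem:surv}. Keeping the factor $\mu^\ell$, each choice among $O(L)$ lengths above can be replaced by $O(\sum_t \mu^t) = o(L)$. Every term gains at least one factor $o(1)$, and so $\EE X_1 = o(1)$.
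\end{prf}

\section{The lower bound}

To deal with the lack of monotonicity, we find one partial assignment which works for a whole range of densities.

\begin{thm}\label{thm:lower}
For every $\Delta \ge 2$ there is $c = c(k,\Delta) > 0$ with the following property. Let $L = L(n) \ge 4$ be an integer with $\rho := n/L^3 \to \infty$. Then whp there is a partial assignment $\vp$ such that $\vp * F(1+3/L)$ is unsatisfiable, while
\[
  \wid(\vp * F(\Delta)) \ge c\rho \qquad \text{and} \qquad \comp(\vp * F(\Delta)) \ge 2^{c\rho}.
\]
\end{thm}
The proof occupies the rest of this section.

\subsection{Parameters}

Let $F_1, F_2, F_3$ be independent clause-sets, containing each $k$-clause independently with probability $p_1 := p(1+2/L)$, $p_2 := p(1/L)$ and $p_3$, respectively. Here $p_3$ is chosen so that $F^+ := F_1 \cup F_2 \cup F_3$ is distributed as $F(\Delta)$. The pair $(F_1 \cup F_2, F^+)$ is distributed as $(F(\mu),F(\Delta))$ for some $\mu \le 1+3/L$, and so it suffices to treat this pair. Let
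\[
  M := \Big\lceil N\,\frac{L+1}{L+2} \Big\rceil .
\]
The $(M,p_1)$-tree has $1+1/L \le \nu \le 1+2/L$. Let $T$ be a large constant, depending only on $k$ and $\Delta$, and take $A, K$ from Subsection \ref{sec:ports}. Set
\[
  h := \lfloor \rho/A^{3/2} \rfloor, \qquad g := 2^{13}h, \qquad D := 6 \cdot 2^{13}, \qquad H := (T+D+1)L .
\]
So $h = \Theta(\rho)$ and $3g = Dh/2$. We will simulate a random 3-CNF with $h$ variables and up to $g$ clauses. The constants $C_3, C_4$ below depend only on $k$, and $T$ is chosen after them.

We maintain a set $U$ of \emph{used} variables, initially empty. The other variables are \emph{fresh}. The construction is abandoned if $|U|$ would exceed
\begin{equation}\label{eq:budget}
  u^* := C_3 A L^2 h \le C_3 A^{-1/2}\, \frac nL \le \frac{n}{4kL},
\end{equation}
where the last inequality holds for large $T$.

\subsection{Growing the gadgets}

To \emph{process} a literal $a$ with $\var(a) \in U$, repeat the following $M$ times. Choose a not yet queried $k$-clause consisting of $\ol a$ and literals over fresh variables, and query whether it is in $F_1$. If so, its other $k-1$ literals become children of $a$, and their variables become used.

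No literal will be processed twice, and so none of these clauses has been queried for another literal. By \eqref{eq:budget}, at any time at least $N(1-k|U|/n) \ge M$ clauses have the required form. So the choice is always possible. Thus, until the construction is abandoned, repeated processing grows independent $(M,p_1)$-trees. The incidence graph of the clauses found in this way is a forest, which we call \emph{the forest}.

An \emph{attempt} has two stages, and it is of variable type or of clause type.
\begin{enumerate}
\item Move $L$ fresh variables to $U$, and grow a tree from each of them up to level $H$. Look for a node on level $L$ with a $D$-fan (variable type) or a fork (clause type). If there is one, let $a_1,\dots,a_L$ be the literals on levels $1,\dots,L$ of the path to it.
\item Grow trees from $\ol{a_1},\dots,\ol{a_L}$ up to level $H$. Look for $i$ such that $\ol{a_i}$ has a $D$-fan (variable type) or a port (clause type).
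\end{enumerate}
If both stages succeed, let $x := a_i$. We obtain one of the following objects.
\begin{itemize}
\item A \textbf{variable gadget}, with \textbf{hub} $\var(x)$. For both $z \in \{x,\ol x\}$ it has $D$ ports below $z$. We say that these ports \textbf{supply} the literal $\ol z$.
\item A \textbf{clause gadget}, with three ports: one below $\ol x$, and one below each of two children $u', u''$ of the junction, which itself lies below $x$.
\end{itemize}
Different gadgets lie in different components of the forest, and all ports are variable-disjoint.

\begin{lem}\label{lem:gadgets}
For suitable $C_3$, whp we obtain $h$ variable gadgets and $g$ clause gadgets with $|U| \le u^* - 3gk$.
\end{lem}
\begin{prf}
Consider the attempts on independent $(M,p_1)$-trees, with $2L$ trees reserved for each attempt. By Lemma \ref{lem:fans} they succeed independently with probability at least $\pi := (1-e^{-\alpha})^2$, which depends only on $k$. So whp $\lceil 2h/\pi \rceil$ and $\lceil 2g/\pi \rceil$ attempts of the two types suffice. Surplus gadgets are ignored.

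The expected size of one tree up to level $H$ is at most $2L\nu^H \le 2e^{2(D+1)}AL$, and there are $\Theta(Lh)$ trees. By \eqref{eq:second}, the variance of their total size is $O(1/h)$ times its squared mean. So whp the total size is at most twice its mean, that is, $O(AL^2h)$ with a constant depending only on $k$.
\end{prf}

\subsection{Linking the gadgets}

A \textbf{link} between two ports is a $k$-clause consisting of $\ol y$, $\ol{y'}$ and $k-2$ literals over fresh variables, where $y$ is in the first port and $y'$ in the second.

Go through the $3g$ ports of the clause gadgets, gadget by gadget. For the current port, order the not yet linked ports of the variable gadgets uniformly at random. In this order query all possible links to them for membership in $F_2$, and stop at the first success. The two ports are then \emph{linked}, and the fresh variables of the link become used. A clause gadget is \emph{complete} if all its three ports are linked. Its \emph{triple} then consists of the three supplied literals.

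\begin{lem}\label{lem:links}
There is an absolute constant $\beta_0 > 0$ such that whp:
\begin{enumerate}
\item Every assignment to the hubs falsifies all literals in the triples of more than $8h$ complete gadgets.
\item In the triples of any $t \le \beta_0 h$ complete gadgets, at least $t/2$ hubs occur exactly once.
\end{enumerate}
\end{lem}
\begin{prf}
No clause is queried twice in $F_2$, since the candidates for the current port contain no variable of an earlier port of a clause gadget. At most $Dh/2$ of the $2Dh$ ports of variable gadgets are ever linked. So, given the past, the expected number of candidates in $F_2$ is at least
\[
  Dh \cdot K^2\, 2^{k-2}\binom{n-|U|}{k-2} \cdot p_2 \ \ge\ \frac{DhK^2}{4Ln} \ \ge\ \frac{D\kappa^2}{8} A^{1/2} \ \ge\ 1
\]
for large $T$. Thus the current port is linked with probability at least $1/2$. All available ports have the same number of candidates, and so the partner is then uniform among them.

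For Part 1 fix an assignment. At least $Dh/2$ available ports supply false literals. So, given the past, each gadget obtains a false triple with probability at least $(1/8)^3$. The number of such gadgets dominates a binomial variable with mean $2^{-9}g = 16h$. By Chernoff's bound it is at most $8h$ with probability at most $e^{-2h}$. There are only $2^h$ assignments.

For Part 2, given the past, a port is linked to a given variable gadget with probability at most $2/h$. If $t$ triples contain fewer than $7t/4$ hubs, then more than $5t/4$ of their $3t$ places repeat an earlier hub of these triples. For $t \le h/6$, the probability that there are such $t$ gadgets is at most
\[
  \binom gt\, 2^{3t}\, (6t/h)^{5t/4} \le \big(C\,(t/h)^{1/4}\big)^t
\]
with an absolute constant $C$. For small $\beta_0$ the sum over $1 \le t \le \beta_0 h$ tends to $0$. Finally, if $v \ge 7t/4$ hubs fill $3t$ places, then at least $2v-3t \ge t/2$ of them occur exactly once.
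\end{prf}

\subsection{Isolating the gadgets}

Only a small part of each gadget is needed, which we call its \textbf{frame}.
\begin{itemize}
\item For a variable gadget it consists of the clauses on the paths from $x$ and $\ol x$ down to those port literals which are used by links.
\item For a clause gadget it consists of the clauses on the path from $x$ down to and including the junction, the clauses on the paths from $\ol x, u', u''$ down to the port literals used by links, and these links.
\end{itemize}
A gadget \emph{owns} $\var(x)$ and the variables of its frame, except that the end of a link in a variable gadget is owned only by that variable gadget. Let $W \subseteq U$ be the set of owned variables. There are at most $7g$ paths, each of length at most $H$, and so
\begin{equation}\label{eq:W}
  |W| \le C_4\, T L h .
\end{equation}

\begin{lem}\label{lem:isolate}
Whp one can discard gadgets so that the following holds, where $Q$ is the union of the frames of the remaining gadgets, and $W'$ is the set of variables they own.
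\begin{enumerate}
\item Every remaining clause gadget is complete and is linked only to remaining variable gadgets. At most $2h$ complete gadgets are discarded.
\item Every clause of $F^+ \setminus Q$ has at most one variable in $W'$.
\item Two different clauses of $F^+ \setminus Q$ which both meet $W'$ have no common variable outside $W'$.
\end{enumerate}
\end{lem}
\begin{prf}
Let $R$ consist of the clauses of the forest and the links found. Given the whole construction so far, the clauses outside $R$ belong to $F^+$ independently, each with probability at most $p(\Delta)$. Call the following subsets of $F^+ \setminus R$ \emph{bad}:
\begin{itemize}
\item a single clause with one variable in $W$ and another variable in $U$;
\item two clauses which both meet $W$ and which share a variable outside $U$.
\end{itemize}
The expected number of clauses of $F^+ \setminus R$ containing two given variables is at most $2\Delta/(n-1)$. By \eqref{eq:budget} and \eqref{eq:W}, the expected number $\lambda$ of bad sets fulfils
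\[
  \lambda \le \frac{2\Delta |W||U|}{n-1} + n\Big(\frac{2\Delta|W|}{n-1}\Big)^2 \le 7\Delta^2\, \frac{|W||U|}{n} \le 7\Delta^2 C_3C_4\, T A^{-1/2}\, h .
\]
Since $A \ge 2^T$, for large $T$ we get $\lambda \le h/(20kD)$. The probability that there are $j$ pairwise disjoint bad sets is at most $\lambda^j/j! \le (e\lambda/j)^j$, as in \cite{ET}. So whp a maximal family of disjoint bad sets has at most $h/(2kD)$ members.

Discard every gadget owning a variable of a clause in this family. These are at most $h/D$ gadgets. Then discard all clause gadgets which are incomplete or are linked to a discarded variable gadget. A variable gadget has $2D$ ports, and so Part 1 holds.

By maximality, every bad set contains a clause not meeting $W'$. Consider $C \in F^+ \setminus R$ meeting $W'$. Then $C$ has exactly one variable in $U$. Its other variables occur in no clause of $R$, and in no other clause of $F^+ \setminus R$ meeting $W'$. So it remains to check Parts 2 and 3 within $R \setminus Q$.

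A component of the forest which meets $W'$ contains exactly one gadget, and its variables from $W'$ and clauses from $Q$ form a connected subtree. A violation of Part 2 or 3 by clauses of the forest would therefore close a cycle.

Finally, a link outside $Q$ belongs to a discarded clause gadget. So only its end in the variable gadget can lie in $W'$. Its $k-2$ formerly fresh variables occur in no other clause of $R$. Its remaining variable occurs in no other link, and lies in a component of the forest which does not meet $W'$. So such a link takes part in no violation.
\end{prf}

\subsection{The hard instantiation}

We now prove Theorem \ref{thm:lower}. Assume the conclusions of Lemmas \ref{lem:gadgets}, \ref{lem:links}, \ref{lem:isolate}, and that of Lemma \ref{lem:sparse} for $F^+$. Let $G$ be the set of clauses given by the triples of the remaining gadgets, leaving out triples with a complementary pair. Since $8h > 2h$, the clause-set $G$ is unsatisfiable. It is a $(\beta_0 h, 1/2)$-expander with at most $h$ variables, all in $W'$.

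\paragraph{The assignment.} The \emph{side literals} of $Q$ are the formerly fresh literals of its links, and those children of its other clauses which are not on one of the paths of the frame. They have different variables, and none of these variables lies on such a path. Let $\vp$ set precisely the side literals to false. By the second remark in Subsection \ref{sec:ports}, every clause of $Q$ other than a junction or a link becomes an implication from a node to a child.

Consider a remaining clause gadget with triple $(l_1,l_2,l_3)$. Let $y_1,y_2,y_3$ be its linked port literals, below $\ol x, u', u''$ respectively. Then $\vp * Q$ implies
\[
  \ol x \to y_1, \qquad x \to u' \vee u'', \qquad u' \to y_2, \qquad u'' \to y_3,
\]
and thus $y_1 \vee y_2 \vee y_3$. The link at $y_j$ becomes $\{\ol{y_j},\ol{y_j'}\}$, and the variable gadget yields $\ol{l_j} \to y_j'$. So $y_j \to l_j$. Hence $\vp * Q$ implies $G$, and $\vp * (F_1 \cup F_2)$ is unsatisfiable.

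\paragraph{The remaining clauses.} Let $E$ arise from $F^+ \setminus Q$ by removing all literals over $W'$ from the clauses. We show that $E$ is a $(\beta n, 1/10)$-expander.

Take $t \le \beta n$ clauses of $E$, of which $t_1$ have been shortened, and let $\partial$ be the number of variables occurring exactly once in them. By Lemmas \ref{lem:sparse} and \ref{lem:isolate}, they contain at least $(k-1.1)t - t_1$ variables in $kt - t_1$ places. Thus
\[
  \partial \ge 2\big((k-1.1)t - t_1\big) - (kt - t_1) = (k-2.2)t - t_1,
\]
which suffices for $t_1 \le 0.7t$. By Part 3 of Lemma \ref{lem:isolate} the shortened clauses are variable-disjoint, and so also
\[
  \partial \ge (k-1)t_1 - k(t-t_1).
\]
For $t_1 \ge 0.7t$ this is at least $(0.4k-0.7)t \ge t/2$.

\paragraph{Contracting the paths.} Define a substitution $\sigma$ on the variables of the paths in $Q$.
\begin{itemize}
\item In a variable gadget, all literals on the paths from $z \in \{x,\ol x\}$ are mapped to $z$.
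\item In a clause gadget, the literals on the paths from $\ol x, u', u''$ to $y_1,y_2,y_3$ are mapped to $l_1,l_2,l_3$ respectively. The literals on the path from $x$ to the parent of $u', u''$ are mapped to $\ol{l_1}$.
\end{itemize}
All other variables are unchanged. In $\vp * Q$, every junction is mapped to its triple, and every other clause to a complementary pair. The image of any other clause of $\vp * F^+$ contains a clause of $E$.

The clause-sets $G$ and $E$ are variable-disjoint. By Subsection \ref{sec:subst}, a refutation of $\vp * F^+$ yields a refutation of $G$ or of $E$ which is neither wider nor bigger. In the first case, Lemma \ref{lem:bw} gives width at least $\beta_0 h/4$, and Parts 2 and 4 of Lemma \ref{lem:known} give size $2^{\Omega(h)}$. In the second case we get width at least $\beta n/20$ and size $2^{\Omega(n)}$. Since $h = \Theta(\rho)$ and $\rho \le n$, Theorem \ref{thm:lower} follows. \hfill$\square$

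\section{Application: thresholds in the uniform model}

\subsection{The three regimes}

\begin{thm}\label{thm:main}
For all $k \ge 3$ and $\ve_0 > 0$ there are $c, C > 0$ such that the following holds for $F := F_{n,m}$ with $m = (1+\ve)\frac{2n}{k(k-1)}$ and $\ve = \ve(n) \le \ve_0$.
\begin{enumerate}
\item If $\ve^3 n \to -\infty$, then whp $\hd(F) \le 1$.
\item If $\ve^3 n$ is bounded above, then $\hd(F)$ is bounded in probability.
\item If $\ve^3 n \to +\infty$, then whp
\[
  c\,\ve^3 n \le f(F) \le C\,\ve^3 n \quad \text{for all } f \in \{\whd, \wid, \sems, \ress, \trees, \hd\},
\]
and
\[
  2^{c\,\ve^3 n} \le \comp(F) \le 2\,\compt(F) \le n\, 2^{C\ve^3 n} .
\]
\end{enumerate}
\end{thm}
\begin{prf}
For the upper bounds we use \eqref{eq:sandwich}, the monotonicity of $b$, and Lemma \ref{lem:split}. For Part 1 apply Part 3 of Theorem \ref{thm:upper} with $L := \lfloor n^{1/3} \rfloor$ and $\mu := \max(\frac12, 1+\ve+n^{-1/3})$.

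For Parts 2 and 3 let $\delta := \max(\ve,0) + n^{-1/3}$. If $\delta > 1$, then $b(F) \le m = O(\delta^3 n)$. Otherwise let $L := \lfloor 1/\delta \rfloor$ and $\mu := 1+1/L \ge 1+\delta$, so that $\delta^3 n \le \rho \le 8\delta^3 n$. By Theorem \ref{thm:upper}, $b(F)$ is bounded in probability in Part 2, and is whp $O(\ve^3 n)$ in Part 3.

For the lower bounds let $L := \max(4,\lceil 6/\ve \rceil)$ and $\Delta := \ve_0 + 2$. Then $n/L^3 = \Theta(\ve^3 n)$, and by \eqref{eq:sandwich} whp $F(1+3/L) \subseteq F \subseteq F(\Delta)$. For $\vp$ from Theorem \ref{thm:lower}, the clause-set $\vp * F$ is unsatisfiable, and each of its refutations is a refutation of $\vp * F(\Delta)$. This bounds $\wid(F)$ and $\comp(F)$ from below.

Parts 1 and 2 of Lemma \ref{lem:known} transfer the bounds to the other measures.
\end{prf}
Remarks:
\begin{enumerate}
\item By \eqref{eq:W}, the hard instantiation assigns only $O(\ve^2 n)$ variables.
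\item In Part 3, whp a single set of $O(\ve^3 n)$ splitting variables, followed by unit-clause propagation, refutes all unsatisfiable instantiations. On the worst of them, full resolution can improve on this method only by the factor $O(n)$ and by a constant factor in the exponent.
\item The assumption $k \ge 3$ is needed, since clause-sets with clauses of length at most $2$ have hardness at most $2$ \cite{GK}.
\end{enumerate}

\subsection{The hierarchies $\UC_t$ and $\WC_t$}

We keep the assumptions of Theorem \ref{thm:main}.

\begin{corol}\label{cor:hier}
Consider integers $1 \le t = t(n) = o(n)$, and let $\mathcal C$ be $\UC_t$ or $\WC_t$.
\begin{enumerate}
\item Let $t$ be constant. Then whp $F \in \mathcal C$ if $(m-m_0)/n^{2/3} \to -\infty$, and whp $F \notin \mathcal C$ if $(m-m_0)/n^{2/3} \to +\infty$. This includes $\mathcal C = \SLUR$.
\item Let $t \to \infty$. There are constants $0 < a < a'$ such that whp $F \in \mathcal C$ if $\ve \le a\,(t/n)^{1/3}$, and whp $F \notin \mathcal C$ if $\ve \ge a'\,(t/n)^{1/3}$.
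\end{enumerate}
\end{corol}
\begin{prf}
By passing to subsequences we can assume that $\ve^3 n$ is bounded above or tends to $+\infty$. Now apply Theorem \ref{thm:main}, with $a := C^{-1/3}$ and $a' := (2/c)^{1/3}$ for Part 2.
\end{prf}

\begin{corol}\label{cor:poly}
If $\ve^3 n/\log n$ is bounded above, then whp all unsatisfiable instantiations of $F$ have tree-resolution refutations of polynomial size. If $\ve^3 n/\log n \to \infty$, then whp some unsatisfiable instantiation needs resolution refutations of superpolynomial size.
\end{corol}
\begin{prf}
In the first case whp $b(F) = O(\log n)$, by the proof of Theorem \ref{thm:main}, and Lemma \ref{lem:split} applies. The second case follows from Part 3 of that theorem.
\end{prf}

\section{Conclusion and outlook}

For fixed $k \ge 3$, the hardness, width and space of random clause-sets start to grow at the same density, and they follow the same cubic law. All levels $1 \le t = o(n)$ of the two hierarchies have threshold density $2/(k(k-1))$, and a growing level $t$ admits only $\Theta(t^{1/3}n^{2/3})$ clauses beyond $m_0$. We have not tried to obtain good constants, and the following questions remain open.

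\begin{quest}
For $\ve \to 0$ and $\ve^3 n \to \infty$, do $\hd(F)/(\ve^3 n)$ and $\whd(F)/(\ve^3 n)$ converge in probability? If so, are the limits different?
\end{quest}

\begin{quest}
If $\ve^3 n$ converges, does $\hd(F)$ have a limiting distribution?
\end{quest}

\begin{quest}
At which density is the typical value of $\hd(F)/n$ largest? Does this happen strictly below the satisfiability threshold?
\end{quest}

\end{document}
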